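# MINIMAX RATES OF CHANGE-POINT ESTIMATION FOR NONSTATIONARY GAUSSIAN-SUBORDINATED SEQUENCES

Claude

*Autonomous unpublished manuscript*

Let $X_i=G_1(Z_i)$ for $i\le\tau$ and $X_i=G_2(Z_i)$ for $i>\tau$, where $(Z_i)$ is a Gaussian sequence whose correlations are unknown, possibly nonstationary and $O(|i-j|^{-\rho})$, with $0<\rho<1$ and $1/\rho$ not an integer. For every $G_1$ and every post-change law we determine the minimax error in estimating $\tau$, up to constants that depend only on the correlation bound. For a small regular change of size $b$ the error has order $b^{-2/\min(1,d\rho)}$, where $d$ is the degree of the score in the Hermite basis. Nonstationary long memory thus creates a hierarchy of $\lfloor1/\rho\rfloor$ slow rates, none of which any estimator can improve. For monotone $G_1$ and $G_2$, one rank estimator attains all of these rates without knowing either distribution.

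**1. Introduction.** Dependence has little effect on the rate at which a fixed change in distribution can be located. For small changes it matters a great deal, and one would like to know which changes it hides and by how much. We answer this question for functions of a Gaussian sequence when only a bound on the decay of the correlations is available.

For independent observations, nonparametric estimators were developed by Carlstein [5] and Dümbgen [9]. A change of size $b$ can be located to within about $b^{-2}$ observations, and this cannot be improved; see, for example, [13].

Under long-range dependence, most results concern stationary sequences and particular statistics. Horváth and Kokoszka [12] and Betken [3] obtained rates and limit laws for the CUSUM and Wilcoxon estimators. Dehling, Rooch and Taqqu [7] and Tewes [14] computed the local power of related tests. These results are governed by the Hermite *rank*, which indexes the first nonvanishing term in the expansion of the statistic [8]. Minimax bounds for a jump in additive fractional Gaussian noise were given by Wang [15].

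Ben Hariz, Wylie and Zhang [2] dispensed with stationarity. Assuming only correlations of order $|i-j|^{-\rho}$, they showed that Dümbgen-type estimators locate a fixed change to within $O_p(1)$ observations. For a change of size $b\to0$ and $\rho<1$ their bound is $b^{-2/\rho}$, with a further entropy loss for norms of Kolmogorov–Smirnov type. Functions of a nonstationary Gaussian sequence are their first example of admissible data. Their bound depends on the change only through its size and is not accompanied by a lower bound. It therefore leaves open what unknown nonstationary dependence costs for a given change.

We determine this cost for every pre-change map and every post-change law, with no smoothness or moment assumptions. The answer is governed by the Hermite *degree* of the change, that is, by the last nonvanishing term. The main step is the lower bound. It shows that each of the first $\lfloor1/\rho\rfloor$ Hermite terms is an obstacle for all procedures, including those that try to model the dependence. We know of no earlier lower bound of this kind, and it fails for standard stationary models (Remark 1). We also construct a rank estimator that adapts to the unknown distributions and to the degree.

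Two of our tools have well-known antecedents. Higher-order expansions of long-memory empirical processes go back to Ho and Hsing [11] and Wu [16], and our chaining argument follows the pattern of [6]. Moment matching for Gaussian mixtures is standard in mixture estimation [10, 17]. Here the mixtures are produced by the unknown correlation matrix, and they must be matched after a nonlinear transformation.

**2. Main results.** Let $G_1,G_2$ be measurable maps from $\mathbb R$ to a standard Borel space $E$. We observe

$$X_i=\begin{cases}G_1(Z_i),&1\le i\le\tau,\\ G_2(Z_i),&\tau<i\le n,\end{cases}\tag{2.1}$$

where $\tau\in\{0,\dots,n\}$ is unknown. The marginal laws before and after the change are $P$ and $Q\ne P$. Errors are measured in numbers of observations; dividing by $n$ gives the normalization of [2].

ASSUMPTION 1. The vector $Z=(Z_i)$ is centered Gaussian with unit variances, and its correlations satisfy $|r_{ij}|\le A|i-j|^{-\rho}$ for $i\ne j$.

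Throughout, $A>0$, $0<\rho<1$ and $1/\rho$ is not an integer. We put $K=\lfloor1/\rho\rfloor$, so that $K\rho<1<(K+1)\rho$. Unless stated otherwise, constants depend only on $A$ and $\rho$.

Let $\gamma$ be the standard Gaussian measure, with density $\phi$, distribution function $\Phi$ and orthonormal Hermite polynomials $h_k$. Define

$$e_k(x)=\mathbb E[h_k(Z_1)\mid G_1(Z_1)=x].$$

We write $Pf=\int f\,dP$. For real $m>0$ and $f\in L^2(P+Q)$, set

$$\sigma_m^2(f)=\sum_{k=1}^Km^{-k\rho}\,[P(fe_k)]^2+\frac{Pf^2+Qf^2}{m},\qquad \Delta_m=\sup_{\sigma_m(f)\le1}|Qf-Pf|.\tag{2.2}$$

Then $0<\Delta_m\le\sqrt{2m}$, and

$$(\ell/m)^{\rho/2}\Delta_m\le\Delta_\ell\le(\ell/m)^{1/2}\Delta_m\qquad(m\le\ell).\tag{2.3}$$

Hence there is a unique number $m_*=m_*(G_1,Q)\ge1/2$ with $\Delta_{m_*}=1$. Our first theorem identifies it as the minimax error.

THEOREM 1. (i) *There is an estimator $\hat\tau$, constructed from $G_1$, $Q$ and $\rho$, such that*

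$$\mathbb P(|\hat\tau-\tau|>Mm_*)\le CM^{-\rho/(4K)}\qquad(M\ge1)$$

*for all $n$ and $\tau$, all $G_2$ with law $Q$, and all $Z$ satisfying Assumption 1.*

(ii) *For each $\delta>0$ there is $c_\delta>0$ with the following property. For every positive integer $m\le c_\delta m_*$ there is a map $G_2$ with law $Q$ such that, whenever $0\le\tau'\le n-m$, every estimator satisfies*

$$\max_{\tau\in\{\tau',\tau'+m\}}\ \sup_Z\ \mathbb P(|\hat\tau-\tau|\ge m/2)\ge\tfrac12-\delta.$$

*The supremum is over Assumption 1, and the estimator may depend on $G_1$ and $G_2$. If $E=\mathbb R$, $G_1$ is nondecreasing and $Q\ll P$, then $G_2$ can be taken to be the nondecreasing map with law $Q$.*

The minimax error therefore has order $\min(m_*,n)$ as soon as $m_*$ exceeds a constant. No asymptotics are involved, so $P$ and $Q$ may depend on $n$ in any way. When $G_1$ is one-to-one, $m_*$ can be read off from the Hermite coefficients of the likelihood ratio.

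COROLLARY 1. *Suppose that $G_1$ is one-to-one and $dQ/dP\le B$. Write $(dQ/dP)\circ G_1=1+\sum_{k\ge1}u_kh_k$. Then, with constants that also depend on $B$,*

$$m_*\asymp\min\Big\{|u_1|^{-2/\rho},\ |u_2|^{-2/(2\rho)},\ \dots,\ |u_K|^{-2/(K\rho)},\ \Big(\sum_{k>K}u_k^2\Big)^{-1}\Big\}.$$

We next construct an estimator that uses neither $G_1$ nor $Q$. Let $E=\mathbb R$ and let $G_1,G_2$ be nondecreasing. This is the Gaussian copula model, with arbitrary marginal distribution functions $F_1\ne F_2$. Put

$$J_k(u)=\int_{-\infty}^{\Phi^{-1}(u)}h_k\,d\gamma,\qquad 0\le u\le1.$$

For a distribution function $F$ and a bounded function $D$, define the norm

$$N_{m,F}(D)=\inf_{t\in\mathbb R^K}\Big\{\sum_{k=1}^Km^{k\rho/2}|t_k|+m^{1/2}\Big\|D-\sum_{k=1}^Kt_kJ_k\circ F\Big\|_\infty\Big\}.\tag{2.4}$$

As a function of $m$ it satisfies (2.3). Let $\mu(F,F')$ be the value of $m$ at which $N_{m,F}(F'-F)=1$, with $\mu(F,F)=\infty$. Large values of $\mu$ mean that the two laws are close.

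For $1\le d\le K+1$, let $\beta_d$ be the uniform distance from $F'-F$ to the span of $\{J_k\circ F:1\le k<d\}$. In particular, $\beta_1$ is the Kolmogorov–Smirnov distance. Since $|J_k|\le1$, we have $N_{m,F}(F'-F)\ge m^{\min(1,d\rho)/2}\beta_d$ for $m\ge1$. Taking $t=0$ in (2.4) gives a bound in the other direction, and so

$$1\le\beta_1^{-2}\le\mu(F,F')\le\min_{1\le d\le K+1}\beta_d^{-2/\min(1,d\rho)}.\tag{2.5}$$

Both of our estimators use the following search. A *dyadic block* is a set of integers of the form $((k-1)2^j,k2^j]$. Suppose that a rule labels each dyadic block in $\{1,\dots,n\}$ as *early* or *late*. Blocks in $(-\infty,0]$ are declared early, and blocks that extend beyond $n$ are declared late. Start with $2^J\ge n$ and $\tau_J=0$. Given $\tau_{j+1}$, divide $(\tau_{j+1}-2^{j+1},\tau_{j+1}+2^{j+1}]$ into four blocks of length $2^j$ and put

$$\tau_j=\tau_{j+1}-2^{j+1}+2^j\times\#\{\text{early blocks among the four}\}.\tag{2.6}$$

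The output is $\hat\tau=\tau_0$, which lies in $[0,n]$.

Fix $0<\theta_0<1/2$. Let $\hat F_1$ and $\hat F_2$ be the empirical distribution functions of the first and last $\lceil\theta_0n\rceil$ observations, and let $F_B$ be that of a block $B$. The *rank estimator* is the output of (2.6) for the rule

$$B\text{ is early}\iff\mu(\hat F_1,F_B)>\mu(\hat F_2,F_B).\tag{2.7}$$

It depends on the data only through their ranks, and each value of (2.4) that it needs is the solution of a finite linear program.

THEOREM 2. *Let $G_1,G_2$ be nondecreasing and put $\mu_*=\mu(F_1,F_2)$. Under Assumption 1, for all $n$ and all $\tau\in[\theta_0n,(1-\theta_0)n]$, the rank estimator satisfies*

$$\mathbb P(|\hat\tau-\tau|>M\mu_*)\le C(\theta_0M)^{-\rho}\qquad(M\ge1).$$

We now turn to small changes. Fix $G_1$, and let $Q=Q_b$ satisfy

$$dQ_b/dP=1+b\psi+o(b)\quad\text{in }L^2(P)\text{ as }b\downarrow0,\qquad\psi\ne0.\tag{2.8}$$

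The *Hermite degree* $d$ of the score $\psi$ is the least integer such that $\psi$ lies in the span of $e_1,\dots,e_d$, and $d=\infty$ if there is none. If $d\le K$, the remainder in (2.8) could be easier to detect than the leading term. In that case we call the family *regular* if

$$dQ_b/dP=1+\sum_{k=1}^Ku_k(b)e_k+O(b^{(K+1)/d})\quad\text{in }L^2(P),\qquad u_k(b)=O(b^{k/d}).\tag{2.9}$$

COROLLARY 2. *Assume* (2.8)*, and also* (2.9) *if $d\le K$. Then, with constants depending on the family,*

$$m_*\asymp b^{-2/\min(1,d\rho)}.$$

*If $G_1$ and $G_2$ are nondecreasing, the rank estimator attains this rate.*

EXAMPLE 1. Let $G_1(z)=z$. The families $N(b,1)$ and $N(0,1+b)$ have degrees 1 and 2, and their Hermite expansions give (2.9). For any $d$, the family $dQ_b/dP\propto(1+bh_d)_+$ has degree $d$ and satisfies (2.9) when $d\le K$, because $h_d$ has all moments. For $\rho=0.3$, the minimax errors for $d=1$, $2$, $3$ and $d\ge4$ are

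$$b^{-20/3},\qquad b^{-10/3},\qquad b^{-20/9},\qquad b^{-2}.$$

In the last family $\beta_d\asymp b$ when $d\le K+1$. By (2.5), the rank estimator is therefore minimax rate optimal over each of the nonparametric classes $\{\beta_d\ge b\}$, $1\le d\le K+1$, simultaneously.

EXAMPLE 2. Let $G_1(z)=z^2-1$, as in the simulations of [2]. Then $e_k=0$ for odd $k$, and $e_k\circ G_1=h_k$ for even $k$. Only even degrees occur. For $\rho=0.3$ there is a single slow direction, $\psi(x)=x$, with minimax error $b^{-10/3}$.

REMARK 1. Nonstationarity is essential to the lower bound. If $Z$ is fractional Gaussian noise, the differences $Z_{i+1}-Z_i$ have a bounded spectral density, so the mean of $\ell$ squared differences has variance $O(1/\ell)$. Labelling blocks by this mean, and using Chebyshev's inequality and Lemma 2 below, locates the variance change of Example 1 to within $O_p(b^{-2})$. Under Assumption 1 with $\rho<1/2$, no estimator can do better than $b^{-1/\rho}$.

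REMARK 2. The proof of Theorem 1 also gives the detection boundary. Consider testing $\tau=n$ against $\tau=n-m$. The minimax sum of the two error probabilities tends to 1 if $m/m_*\to0$, and to 0 if $m/m_*\to\infty$.

REMARK 3. Both estimators take $\rho$ as an input. If $1/\rho$ is an integer, put $K=1/\rho-1$. The proof of Theorem 1(ii) is unchanged. Lemma 1 then holds with $\ell$ replaced by $\ell/\log(e\ell)$, and the proof of (i) gives the error $O_p(m_*\log(e+m_*))$. We have not closed this logarithmic gap.

The idea behind the lower bound is as follows. Assumption 1 allows a stretch of $m$ observations to be divided into $K$ hidden groups, with correlation $a^2\asymp m^{-\rho}$ inside each group. The stretch then looks like an independent sample from a random mixture of $K$ Gaussian laws. The $k$th Hermite coefficient of this mixture has size $a^k$. The $K$ group means provide just enough freedom to move the first $K$ coefficients separately, while all later coefficients lie below the sampling noise $m^{-1/2}$. A change of order $a^k$ in the $k$th coefficient can thus be explained equally well by different group means.

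**3. Proofs.** We begin with two lemmas that are used for both estimators. A bar denotes an average over a block of $\ell$ consecutive indices.

LEMMA 1. *If $g=\sum_{k\ge0}c_kh_k\in L^2(\gamma)$, then*

$$\operatorname{Var}\overline{g(Z_i)}\le C\Big(\sum_{k=1}^K\ell^{-k\rho}c_k^2+\ell^{-1}\sum_{k>K}c_k^2\Big).$$

PROOF. We have $\operatorname{Cov}(g(Z_i),g(Z_j))=\sum_{k\ge1}c_k^2r_{ij}^k$. The sum of $|r_{ij}|^k$ over $j$ in the block is at most $C\ell^{1-k\rho}$ if $k\le K$. If $k>K$, it is at most $\sum_j|r_{ij}|^{K+1}\le C$. □

Call a block *mislabelled* if it lies in $(-\infty,\tau]$ and is labelled late, or lies in $(\tau,\infty)$ and is labelled early. Only blocks inside $\{1,\dots,n\}$ can be mislabelled.

LEMMA 2. *Let $j\ge0$. Suppose that for every $i\ge j$, none of the at most eight dyadic blocks of length $2^i$ in $(\tau-2^{i+2},\tau+2^{i+2}]$ is mislabelled. Then $|\hat\tau-\tau|\le3\cdot2^j$.*

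PROOF. We may assume $j\le J$. Initially $|\tau_J-\tau|\le2^J$. If $i\ge j$ and $|\tau_{i+1}-\tau|\le2^{i+1}$, then the four blocks examined are among those in the hypothesis. At most one of them straddles the change, so $|\tau_i-\tau|\le2^i$. Hence $|\tau_j-\tau|\le2^j$. Finally, $|\tau_i-\tau_{i+1}|\le2^{i+1}$ for all $i$, so $|\tau_0-\tau_j|\le2^{j+1}$. □

3.1. *Proof of Theorem* 1(i). Choose $f$ with $\sigma_{m_*}(f)\le1$ and $|Qf-Pf|\ge1/2$. For a block of length $\ell$, put $\kappa=m_*/\ell$ and label the block early if

$$\big|\overline{f(X_i)}-Pf\big|\le\kappa^{\rho/4}.$$

We bound the probability of mislabelling when $\kappa\le1$.

For a block before the change, Lemma 1 gives $\operatorname{Var}\overline{f(X_i)}\le C\sigma_\ell^2(f)\le C\kappa^\rho$. The probability is therefore at most $C\kappa^{\rho/2}$.

For a block after the change, we have no control over the low-order Hermite coefficients of $f\circ G_2$, and we use anticoncentration instead. Truncating the Hermite expansion at degree $K$ gives

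$$\overline{f(X_i)}-Pf=p+W.$$

Here $p$ is a polynomial in $Z$ of degree at most $K$, with $\|p\|_2\ge|\mathbb Ep|\ge1/2$. By Lemma 1, $\mathbb EW^2\le CQf^2/\ell\le C\kappa$. The Carbery–Wright inequality [4, Theorem 8] states that a nonzero polynomial of degree at most $K$ in a Gaussian vector satisfies $\mathbb P(|p|\le\varepsilon\|p\|_2)\le CK\varepsilon^{1/K}$, with $C$ absolute. The probability of an early label is thus at most

$$\mathbb P(|p|\le2\kappa^{\rho/4})+\mathbb P(|W|>\kappa^{\rho/4})\le C\kappa^{\rho/(4K)}.$$

For $M\ge6$, apply Lemma 2 with the largest $j$ such that $3\cdot2^j\le Mm_*$, and sum these bounds over $\ell=2^i$, $i\ge j$. The case $M<6$ is trivial. □

3.2. *Proof of Theorem* 1(ii). We write $T_\#\lambda$ for the image of a measure $\lambda$ under $T$, and $H(\lambda,\lambda')^2=\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2$. Let $\gamma_K$ be the standard Gaussian measure on $\mathbb R^K$. Fix $\delta\in(0,1)$ and a compact set $\mathcal Y\subset\mathbb R^K$ of vectors with distinct coordinates such that $\gamma_K(\mathcal Y)\ge1-\delta$.

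Let $0<s\le1/2$ and $a=\sqrt s$. For $y\in\mathbb R^K$, put

$$\nu_y=\frac1K\sum_{j=1}^KN(ay_j,1-s).$$

The density of $\nu_y$ with respect to $\gamma$ is $\Lambda_y(az)$, where

$$\Lambda_y(w)=\frac1{K\sqrt{1-s}}\sum_{j=1}^K\exp\Big(\frac{y_j^2}2-\frac{(w-y_j)^2}{2(1-s)}\Big).\tag{3.1}$$

Uniformly in $s$ and in $y$ in a compact set, $\Lambda_y$ has bounded derivatives of each order and is bounded below on $[-1,1]$, and $\sqrt{\Lambda_y}$ is bounded and Lipschitz.

The next lemma shows that a change in the first $K$ Hermite coefficients can be absorbed by moving $y$.

LEMMA 3. *There is $\eta_0=\eta_0(\delta)>0$ such that the following holds. If $s\le\eta\le\eta_0$ and $|u_k|\le\eta a^k$ for $1\le k\le K$, then there are an increasing diffeomorphism $T$ of $\mathbb R$ and a map $\Gamma:\mathcal Y\to\mathbb R^K$ such that:*

(a) *the density $d(T_\#\gamma)/d\gamma$ lies between $1/2$ and $2$, and is within $Ca^{K+1}$ of $1+\sum_ku_kh_k$ in $L^2(\gamma)$;*

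(b) *$\Gamma_\#(\gamma_K|_{\mathcal Y})\le(1+\delta)\gamma_K$, and $H(T_\#\nu_y,\nu_{\Gamma y})\le C_\delta a^{K+1}$ for all $y\in\mathcal Y$.*

PROOF. For a smooth function $D$, let $\mathbf j(D)=(D^{(k)}(0)/k!)_{k=1}^K$. We use the following fact twice:

$$\mathbf j(D)=0,\quad\int D(az)\,\gamma(dz)=0\quad\Longrightarrow\quad\|D(a\,\cdot)\|_{L^2(\gamma)}\le C\|D^{(K+1)}\|_\infty\,a^{K+1}.\tag{3.2}$$

Indeed, Taylor's theorem gives $|D(w)-D(0)|\le\|D^{(K+1)}\|_\infty|w|^{K+1}$, and the zero mean then bounds $D(0)$.

Fix a smooth function $\chi$ that is supported in $[-1,1]$ and equals 1 near 0. For small $v\in\mathbb R^K$, put

$$q(w)=\chi(w)\sum_{k=1}^Kv_kw^{k-1},$$

and let $T$ be the inverse of the increasing diffeomorphism $x\mapsto x-aq(ax)$. By a change of variables, $T$ carries $\Lambda(az)\gamma(dz)$ to $\Lambda^v(az)\gamma(dz)$, where

$$\Lambda^v(w)=\Lambda\big(w-sq(w)\big)\,\big(1-sq'(w)\big)\exp\big(wq(w)-sq(w)^2/2\big).\tag{3.3}$$

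The point of this scaling is that (3.1) and (3.3) are smooth in all their variables, including at $s=0$.

For (a), take $\Lambda=\mathbf1$, the constant function. The vector $\mathbf j(\mathbf1^v)$ vanishes at $v=0$ for every $s$. At $s=0$ it equals $\mathbf j(e^{wq(w)})=v+O(|v|^2)$. We can also write $\sum_ku_kh_k(z)=p(az)$, where $p$ is a polynomial of degree at most $K$ with coefficients $O(\eta)$. For small $\eta_0$, the implicit function theorem gives $v=O(\eta)$ with $\mathbf j(\mathbf1^v)=\mathbf j(p)$. The function $\mathbf1^v$ equals 1 outside $[-1,1]$ and is uniformly close to 1. Now (a) follows from (3.2) with $D=\mathbf1^v-1-p$.

For (b), note that at $s=0$,

$$\mathbf j(\Lambda_y)=\Big(\frac1{K\sqrt{k!}}\sum_{j=1}^Kh_k(y_j)\Big)_{k=1}^K.$$

The Jacobian of this map of $y$ is a nonzero multiple of the Vandermonde determinant, so it does not vanish on $\mathcal Y$. By the implicit function theorem and compactness, the equation

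$$\mathbf j(\Lambda_{\Gamma y})=\mathbf j(\Lambda_y^v)$$

has a solution $\Gamma$ on a fixed neighborhood of $\mathcal Y$, and $\Gamma$ tends to the identity in $C^1$ as $(v,s)\to0$. For small $\eta_0$, $\Gamma$ is therefore one-to-one on $\mathcal Y$. The change of variables formula gives the first assertion of (b).

By (3.2), the densities of $T_\#\nu_y$ and $\nu_{\Gamma y}$ differ by at most $C_\delta a^{K+1}$ in $L^2(\gamma)$. On $\{|az|\le1\}$ the second density is bounded below. On the complement, which has Gaussian measure $O(a^{2K+2})$, both are bounded above. This proves the Hellinger bound. □

The following lemma deals with the remaining, possibly irregular, part of the change.

LEMMA 4. *Let $\lambda$ be a probability measure on $(-\infty,\infty]$ that is absolutely continuous on $\mathbb R$, with $H(\lambda,\gamma)\le\omega\le1/2$. Let $R(z)=\inf\{x:\lambda(-\infty,x]\ge\Phi(z)\}$, so that $R_\#\gamma=\lambda$. Then for $y\in\mathcal Y$,*

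$$H(R_\#\nu_y,\nu_y)^2\le C_\delta\,\omega^2\big(1+s\log(1/\omega)\big).$$

PROOF. Let $r=d\lambda/d\gamma$ on $\mathbb R$, and note that $\lambda\{\infty\}\le\omega^2$. On $\{R<\infty\}$ the map $R$ has the left inverse $R^-(x)=\Phi^{-1}(\lambda(-\infty,x])$. Hence $R_\#\nu_y$ has $\gamma$-density $r(x)\Lambda_y(aR^-(x))$ on $\mathbb R$, and mass at most $C_\delta\omega^2$ at infinity. Since $\sqrt{\Lambda_y}$ is bounded and Lipschitz, the triangle inequality gives

$$H(R_\#\nu_y,\nu_y)^2\le C_\delta\omega^2+C_\delta\int\min\{1,s(R(z)-z)^2\}\,\gamma(dz).\tag{3.4}$$

Put $\bar\Phi=1-\Phi$, and let $z\ge0$ satisfy $\bar\Phi(z)\ge256\omega^2$. Then $R(z)$ is finite. The set $(R(z),\infty]$ has measures $\bar\Phi(z)$ and $\bar\Phi(R(z))$ under $\lambda$ and $\gamma$, so the square roots of these numbers differ by at most $\omega$. It follows that

$$|\log\bar\Phi(R(z))-\log\bar\Phi(z)|\le4\omega\,\bar\Phi(z)^{-1/2}\le1/4.$$

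The derivative of $-\log\bar\Phi$ exceeds $1/4$ on $[-1,\infty)$. Hence $|R(z)-z|\le16\omega\,\bar\Phi(z)^{-1/2}$. The same argument with lower tails applies to $z\le0$.

The set $\{\bar\Phi(|z|)\ge256\omega^2\}$ therefore contributes at most $Cs\omega^2\log(1/\omega)$ to the integral in (3.4). Its complement has measure at most $512\omega^2$. □

We now prove the lower bound. Let $\eta\le\min(A,\eta_0,1/2)$ be a small constant, to be chosen in terms of $\delta$. Put

$$c_\delta=\eta^{2(K+1)/\rho},\qquad s=a^2=\eta m^{-\rho}.$$

Then $a^{K+1}\le\eta m^{-1/2}$. Since $m\le c_\delta m_*$, (2.3) gives $\Delta_m\le\eta^{K+1}$.

*Decomposition of the change.* The number $\sigma_m(f)$ is the norm of the element $\big((m^{-k\rho/2}P(fe_k))_{k\le K},\,m^{-1/2}f\big)$ of the Hilbert space $\mathbb R^K\oplus L^2(P+Q)$. By the Hahn–Banach and Riesz theorems, there are $u_1,\dots,u_K$ and $g$ such that

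$$Q=\Big(1+\sum_{k=1}^Ku_ke_k\Big)P+g\,(P+Q),$$

$$|u_k|\le\eta^{K+1}m^{-k\rho/2}\le\eta a^k,\qquad\|g\|_{L^2(P+Q)}\le\eta m^{-1/2}.$$

Take $T$ and $\Gamma$ from Lemma 3, and let $Q_0=(G_1\circ T)_\#\gamma$. Taking conditional expectations in Lemma 3(a), we find that $P/2\le Q_0\le2P$ and

$$Q_0=\Big(1+\sum_ku_ke_k+g_0\Big)P,\qquad\|g_0\|_{L^2(P)}\le Ca^{K+1}.$$

Consequently,

$$H(Q,Q_0)^2\le\int\frac{(dQ-dQ_0)^2}{dQ+dQ_0}\le2\int\frac{(dQ-dQ_0)^2}{dP+dQ}\le\frac{C\eta^2}m=:\omega^2.$$

*Construction of $G_2$.* Let $Q=\varrho Q_0+Q^\perp$ be the Lebesgue decomposition, and put

$$\lambda=(\varrho\circ G_1\circ T)\,\gamma+Q^\perp(E)\,\delta_\infty.$$

Then $H(\lambda,\gamma)=H(Q,Q_0)\le\omega$. With $R$ as in Lemma 4, define $G_2=G_1\circ T\circ R$ on $\{R<\infty\}$. On $\{R=\infty\}$, let $G_2$ be any measurable map that carries the restriction of $\gamma$ to $Q^\perp$. Then $G_2$ has law $Q$. If $Q\ll P$ and $G_1$ is nondecreasing, then $Q^\perp=0$ and $G_2$ is nondecreasing.

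Fix $y\in\mathcal Y$. Consider the Markov kernel that applies $G_1\circ T$ at finite points and sends $\infty$ to the conditional law of $G_2$ given $\{R=\infty\}$ under $\nu_y$. It maps $R_\#\nu_y$ to $G_{2\#}\nu_y$, and $\nu_y$ to $(G_1\circ T)_\#\nu_y$. Hellinger distance decreases under Markov kernels, so

$$H(G_{2\#}\nu_y,G_{1\#}\nu_{\Gamma y})\le H(R_\#\nu_y,\nu_y)+H(T_\#\nu_y,\nu_{\Gamma y}).$$

Lemmas 3 and 4 now give

$$mH(G_{2\#}\nu_y,G_{1\#}\nu_{\Gamma y})^2\le C_\delta\eta^2\big(1+m^{-\rho}\log(m/\eta)\big)\le C_\delta\eta.$$

We choose $\eta$ so small that the right side is at most $\delta^2$. The $m$-fold products then satisfy

$$d_{TV}\big((G_{2\#}\nu_y)^{\otimes m},(G_{1\#}\nu_{\Gamma y})^{\otimes m}\big)\le\delta\qquad(y\in\mathcal Y).\tag{3.5}$$

*The least favorable correlations.* Let $I=(\tau',\tau'+m]$. Take mutually independent variables $Y\sim\gamma_K$, $\xi_i\sim\gamma$ and labels $\epsilon_i$ uniform on $\{1,\dots,K\}$. Put

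$$Z_i=\sqrt{1-s}\,\xi_i+aY_{\epsilon_i}\quad(i\in I),\qquad Z_i=\xi_i\quad(i\notin I).$$

For each fixed choice of labels, $Z$ is Gaussian with unit variances. Its only nonzero correlations are between points of $I$ with equal labels, and they equal $s\le Am^{-\rho}$. Thus Assumption 1 holds, and it suffices to bound the risk averaged over the labels.

After this averaging, the variables $(Z_i)_{i\in I}$ are independent with law $\nu_y$ given $Y=y$. They are transformed by $G_2$ if $\tau=\tau'$ and by $G_1$ if $\tau=\tau'+m$. The observations outside $I$ are independent of them and have the same law in both cases. For any test $0\le\varphi\le1$, the bound $\gamma_K(\mathcal Y)\ge1-\delta$, (3.5) and Lemma 3(b) give

$$\mathbb E_{\tau'}\varphi\le2\delta+(1+\delta)\,\mathbb E_{\tau'+m}\varphi\le3\delta+\mathbb E_{\tau'+m}\varphi.$$

Taking $\varphi=1\{|\hat\tau-\tau'|<m/2\}$ shows that the two error probabilities have sum at least $1-3\delta$. Replacing $\delta$ by $2\delta/3$ completes the proof. □

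3.3. *Proof of Theorem* 2. We show that the empirical law of a homogeneous block is close to its marginal law in the sense of $\mu$, and that $1/\mu$ is a metric up to constants.

LEMMA 5. *If a block $B$ of length $\ell$ lies on one side of the change and has marginal distribution function $F$, then $\mathbb E\,N_{\ell,F}(F_B-F)^2\le C$.*

PROOF. For an interval $I\subset[0,1]$, let $f_I$ be the function $z\mapsto1\{\Phi(z)\in I\}$ minus its projection on the polynomials of degree at most $K$. Put $U(I)=\ell^{-1/2}\sum_{i\in B}f_I(Z_i)$. In (2.4) take $t_k=\overline{h_k(Z_i)}$, so that $\mathbb Et_k^2\le C\ell^{-k\rho}$ by Lemma 1. The sublevel sets of $G_1$ and $G_2$ are half-lines, so it remains to prove

$$\mathbb E\sup_{0\le u\le1}U((0,u])^2\le C.\tag{3.6}$$

We use the scalar case of Lemma 1 of Bardet and Surgailis [1]. It concerns at most $\ell$ jointly Gaussian standard variables whose correlations are at most $1/4$ in absolute value and satisfy $\max_i\sum_j|r_{ij}|^{K+1}\le C$. If $2\le p\le4$ and $\alpha$ of the functions $f_1,\dots,f_p\in L^2(\gamma)$ have Hermite rank greater than $K$, then

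$$\sum_{i_1,\dots,i_p\ \mathrm{distinct}}\Big|\mathbb E\prod_{j=1}^pf_j(Z_{i_j})\Big|\le C\ell^{p-\alpha/2}\prod_{j=1}^p\|f_j\|_2.\tag{3.7}$$

Splitting $B$ into a bounded number of residue classes and using Minkowski's inequality, we may assume that the correlations are at most $1/4$.

Each Hermite coefficient of the indicator is at most $|I|^{1/2}$ in absolute value, so $\|f_I^j\|_2^2\le C|I|$ for $j=1,2,3$. Expand $\mathbb E(\sum_if_I(Z_i))^4$ according to which indices coincide. By (3.7), four distinct indices contribute $O(\ell^2|I|^2)$, and exactly one coinciding pair contributes $O(\ell^2|I|^{3/2})$. By the covariance formula in Lemma 1, two pairs contribute $O(\ell^2|I|^2+\ell^{2-\rho}|I|)$, and three or four equal indices contribute $O(\ell|I|)$. Hence

$$\mathbb EU(I)^4\le C\big(|I|^{3/2}+\ell^{-\rho}|I|\big).$$

The maximum of $|U(I)|$ over the dyadic intervals of length $2^{-j}$ thus has $L^4$ norm at most $C(2^{-j/2}+\ell^{-\rho})^{1/4}$. The sum of these norms over $j\le\lceil\log_2\ell\rceil$ is bounded. This proves (3.6) with $u$ restricted to a grid of mesh at most $1/\ell$.

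Between grid points, use the monotonicity of the empirical distribution function and $|J_k(u)-J_k(u')|\le|u-u'|^{1/2}$. The supremum increases by at most $\ell^{-1/2}+\sum_k|t_k|$, which is bounded in $L^2$. □

LEMMA 6. *There is $c_0\in(0,1)$ such that, for all distribution functions $F,F',F''$,*

$$\mu(F',F)\ge c_0\,\mu(F,F'),\qquad\mu(F,F'')\ge c_0\min\{\mu(F,F'),\mu(F',F'')\}.$$

PROOF. Let $m\ge1$, $a=m^{-\rho/2}$ and $s=a^2$. Suppose that $N_{m,F}(F'-F)<\varepsilon$, where $\varepsilon$ is small. We first show that

$$N_{m,F}\big(a^k(J_k\circ F'-J_k\circ F)\big)\le C\varepsilon^{1/2}\qquad(1\le k\le K).\tag{3.8}$$

Write $\zeta=\Phi^{-1}(F(x))$ and $w=a\zeta$. Products of $\phi(\zeta)$ with polynomials are taken to be zero at $\zeta=\pm\infty$. We have $J_k(\Phi(\zeta))=-\phi(\zeta)h_{k-1}(\zeta)/\sqrt k$. Hence the combinations $\sum_kt_kJ_k\circ F$ with $t_k=O(\varepsilon a^k)$ are precisely the functions $a\phi(\zeta)p(w)$, where $p$ is a polynomial of degree less than $K$ with coefficients $O(\varepsilon)$. In particular, for such a $p$,

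$$F'(x)=F(x)+a\phi(\zeta)p(w)+O(\varepsilon m^{-1/2})\quad\text{uniformly in }x.\tag{3.9}$$

We need two elementary bounds. First,

$$a\phi(\zeta)|w|^K=a^{K+1}|\zeta|^K\phi(\zeta)\le Cm^{-1/2}.\tag{3.10}$$

Second, Hölder's inequality gives $|J_k(u)-J_k(u')|\le C|u-u'|^{1-\rho/2}$, so that

$$u-u'=O(\varepsilon m^{-1/2})\quad\Longrightarrow\quad a^k\big(J_k(u)-J_k(u')\big)=O(\varepsilon^{1/2}m^{-1/2}).\tag{3.11}$$

For $|w|\le1$, define $V$ by

$$\int_0^Ve^{-wy-sy^2/2}\,dy=p(w).$$

For small $\varepsilon$, $V$ is a smooth function of $(w,s,p(w))$ that vanishes when its last argument does. Also $F(x)+a\phi(\zeta)p(w)=\Phi(\zeta+aV)$. The function $\tilde h_k(w,s)=a^kh_k(w/a)$ is a polynomial in $(w,s)$, and

$$a^k\big[J_k(\Phi(\zeta+aV))-J_k(\Phi(\zeta))\big]=a\phi(\zeta)\int_0^V\tilde h_k(w+sy,s)\,e^{-wy-sy^2/2}\,dy.$$

As a function of $w\in[-1,1]$, the last integral has $C^K$ norm $O(\varepsilon)$, uniformly in $s\in[0,1]$. Let $p_k$ be its Taylor polynomial of degree $K-1$ at zero. By (3.9)–(3.11), for $|w|\le1$,

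$$a^k\big[J_k(F'(x))-J_k(F(x))\big]=a\phi(\zeta)p_k(w)+O(\varepsilon^{1/2}m^{-1/2}).\tag{3.12}$$

For $|w|>1$, both $a\phi(\zeta)p(w)$ and $a\phi(\zeta)p_k(w)$ are $O(\varepsilon m^{-1/2})$ by (3.10). So (3.12) holds there as well, by (3.9) and (3.11). This proves (3.8).

Fix $\varepsilon\le1/3$ so that the right side of (3.8) is at most $1/2$. Abbreviate $N=N_{m,F}$ and $N'=N_{m,F'}$. Replacing $J_k\circ F$ by $J_k\circ F'$, or conversely, in a representation in (2.4) leaves an error whose $N$-norm is at most half the cost of that representation. This gives $N\le\frac32N'$. It also shows that $\kappa=\sup_{D\ne0}N'(D)/N(D)$ satisfies $\kappa\le1+\kappa/2$. Both norms are equivalent to the uniform norm, so $\kappa$ is finite, and therefore $N'\le2N$.

Choose $c_0$ with $c_0^{\rho/2}<\varepsilon$. The assertions are trivial if their right sides are infinite. They are also trivial if their right sides are less than 1, by (2.5).

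Otherwise, for the first assertion take $m=c_0\mu(F,F')$. By (2.3), $N(F'-F)<\varepsilon$, so $N'(F-F')\le2\varepsilon\le1$. Thus $\mu(F',F)\ge m$.

For the second, take $m=c_0\min\{\mu(F,F'),\mu(F',F'')\}$. Then

$$N(F''-F)\le N(F'-F)+\tfrac32N'(F''-F')\le1,$$

so $\mu(F,F'')\ge m$. □

We now finish the proof of Theorem 2. Put $M_0=2c_0^{-6}$. Call a block *good* if it lies on one side of the change, with marginal $F$, and $\mu(F,F_B)\ge M_0\mu_*$. By Lemma 5, (2.3) and Chebyshev's inequality, a block of length $\ell$ on one side of the change fails to be good with probability at most $C(\mu_*/\ell)^\rho$.

Suppose that $B$ and the two blocks defining $\hat F_1,\hat F_2$ are good, and that $B$ precedes the change. Lemma 6 gives $\mu(\hat F_1,F_B)\ge c_0^2M_0\mu_*$. If also $\mu(\hat F_2,F_B)\ge c_0^2M_0\mu_*$, then Lemma 6 applied along the chain $F_1,F_B,\hat F_2,F_2$ gives $\mu_*\ge c_0^5M_0\mu_*$, which is false. Hence (2.7) labels $B$ early. If $B$ follows the change, the same argument with the indices exchanged loses one more factor $c_0$ and shows that $B$ is labelled late.

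We may assume that $M\ge6$ and $M\mu_*<n$, since $|\hat\tau-\tau|\le n$. The two end blocks then have length at least $\theta_0M\mu_*$. Apply Lemma 2 with the largest $j$ such that $3\cdot2^j\le M\mu_*$. We obtain

$$\mathbb P(|\hat\tau-\tau|>M\mu_*)\le C(\theta_0M)^{-\rho}+C\sum_{i\ge j}(\mu_*/2^i)^\rho\le C(\theta_0M)^{-\rho}.\qquad\square$$

3.4. *Proofs of the corollaries.* For Corollary 1, write $f\circ G_1=\sum_{k\ge0}c_kh_k$. Since $G_1$ is one-to-one, every square-summable sequence $(c_k)$ occurs. We have $Qf-Pf=\sum_{k\ge1}c_ku_k$, $P(fe_k)=c_k$ and $Pf^2+Qf^2\asymp\sum_kc_k^2$. Maximizing over $(c_k)$ gives, for $m\ge1/2$,

$$\Delta_m^2\asymp\sum_{k=1}^Km^{k\rho}u_k^2+m\sum_{k>K}u_k^2.$$

At $m=m_*$, each of these $K+1$ terms is bounded above and at least one is bounded below. This is the assertion.

For Corollary 2, put $d'=\min(d,K+1)$ and $\alpha=\min(1,d\rho)$, and let $m\ge1$. If $d>K$, then (2.8) and the Cauchy–Schwarz inequality give $\Delta_m\le Cbm^{1/2}$. If $d\le K$, then (2.9) and $(K+1)\rho>1$ give

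$$\Delta_m\le C\sum_{k=1}^{K+1}\big(b^{1/d}m^{\rho/2}\big)^k.$$

In both cases $m_*\ge cb^{-2/\alpha}$ for small $b$.

Conversely, $\psi$ is not in the span of $\{e_k:k<d'\}$. Hence there is a bounded $f$ with $P(f\psi)=1$ and $P(fe_k)=0$ for $k<d'$. For this $f$ we have $\sigma_m^2(f)\le Cm^{-\alpha}$ and $Q_bf-Pf=b+o(b)$. Therefore $m_*\le Cb^{-2/\alpha}$.

Finally, suppose that $G_1$ and $G_2$ are nondecreasing. Then $\int_{(-\infty,x]}e_k\,dP=J_k(F_1(x))$. By (2.8), $F_2-F_1=b\Psi+o(b)$ uniformly, where $\Psi(x)=\int_{(-\infty,x]}\psi\,dP$. The function $\Psi$ is not in the span of $\{J_k\circ F_1:k<d'\}$, so $\beta_{d'}\ge cb$ for small $b$. By (2.5), $\mu_*\le Cb^{-2/\alpha}$, and Theorem 2 completes the proof. □
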